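\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\row}[1]{\Vert #1\Vert_{2\to\infty}}
\begin{document}
\title{The trade-off between memory and samples for online PCA of correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memory and samples for online PCA}
\institute{}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many random entries of a $d\times d$ correlation matrix an algorithm with $M$ bits of memory must observe in order to find a first principal component. When this component explains a fixed fraction of the variance, the answer is $d^2/(\varepsilon M)+d/\sqrt\varepsilon$, for relative errors $\varepsilon$ down to order $1/d$. Thus no tuning of the stochastic gradient method improves on the Monte Carlo rate, whereas additional memory does, and by as much as a square. The upper bound needs no spectral gap. The lower bound applies to all algorithms, although the observations are exact.
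\end{abstract}

\section{Introduction}
\subsection{Background}
Principal Component Analysis (PCA) is often wanted for matrices which are too large to be stored. The standard remedy is the stochastic gradient method, which keeps a single vector and converges without any assumption on the spectral gap \cite{shamir,gkty}. Chr\'etien, Guyeux and Ho \cite{cgh} studied it when each observation is one randomly chosen correlation coefficient. They also obtained a marked experimental acceleration by keeping several iterates in memory and using them to select the learning rate. Their work leads to a basic question: how fast can online PCA be in this model, for a given amount of memory?

The literature on sublinear algorithms counts entries, but does not restrict memory. For a positive semidefinite matrix with bounded entries, $O(1/\epsilon)$ whole columns give the top eigenvector with additive error $\epsilon d$ \cite{sw}. For indefinite matrices, about $d/\epsilon^2$ entries are necessary and sufficient \cite{bmr,mw}. Memory lower bounds are known for problems with fresh sample vectors, such as regression \cite{ssv} and sparse PCA detection \cite{ghps}. Random coordinates of a fixed input form the random-query model of \cite{rz}, where trade-offs have been proved for Boolean functions \cite{rz,dinur,gsv} and for clustering \cite{ghp}. These results do not say how the error of an eigenvector depends on the memory.

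\subsection{Our contribution}
We answer the question for correlation matrices, with no assumption on the rank or on the spectral gap.
\begin{itemize}
\item We prove a lower bound on the product of the memory and the number of observations, valid for every online algorithm. This is the main part of the paper. It rests on a decomposition of the score over dyadic time scales, each piece of which is almost invisible to a small memory.
\item We give a polynomial time algorithm which matches this bound along the whole trade-off curve, up to logarithmic factors.
\end{itemize}

\subsection{Organisation of the paper}
Section \ref{main} describes the model and the algorithm, and states the theorem. Section \ref{proof} contains its proof. The storage needed by the algorithm is counted in Section \ref{imp}. The technical lemm\ae\ are proved in Appendix \ref{app}.

\section{Main results}\label{main}
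Throughout, $d$ is large, $L=\lceil\log_2d\rceil$, and $c,C$ are positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ for the operator norm, $\row{\cdot}$ for the largest norm of a row, $\Vert\cdot\Vert_\infty$ for the largest modulus of an entry, and $\circ$ for the entrywise product.

\subsection{The online model}
Let $A\in\mathbb R^{d\times d}$ be a correlation matrix, i.e.\ $A\succeq0$ and $A_{ii}=1$. Let $\lambda_1$ be its largest eigenvalue. The error of a unit vector $w$ is
\[
\err(w)=1-w^*Aw/\lambda_1 .
\]
At time $t$ we observe $(i_t,j_t,A_{i_tj_t})$, where the pairs $(i_t,j_t)$ are independent and uniform on $\{1,\dots,d\}^2$. An \emph{$M$-bit algorithm} has a state in $\{0,1\}^M$. The new state is an arbitrary measurable function of the time, the old state and the observation. The output $w$ is a function of the state at time $T$. All these functions may depend on a random seed, which is stored for free. The algorithm \emph{solves} $\mathrm{PCA}(\lambda,\varepsilon)$ if $\err(w)\le\varepsilon$ with probability at least $2/3$, for every correlation matrix with $\lambda_1\ge\lambda$.

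\subsection{A stochastic gradient algorithm with a control variate}\label{algo}
A \emph{batch of rate $p$} consists of a Poisson number, of mean $pd^2$, of new observations. For a symmetric matrix $\Delta$, it defines the unbiased estimate
\[
\mathcal S_p(\Delta)=\frac1{2p}\sum_t\Delta_{i_tj_t}\,(e_{i_t}e_{j_t}^*+e_{j_t}e_{i_t}^*).
\]
Each use of $\mathcal S_p$ below consumes a new batch. Let $[Y]_{>\mu}$ be the part of the spectral decomposition of $Y$ with eigenvalues above $\mu$. With large constants $C_1,C_2$, set
\[
\mu=\tfrac18\max\big(d^2/M,\ \lambda\sqrt\varepsilon\big),\qquad p=C_2L\mu/(\lambda^2\varepsilon).
\]
\begin{enumerate}
\item Start from $X=0$. For $k=\lceil\log_2(d/\mu)\rceil-1,\dots,1,0$, replace $X$ by
\[
\big[X+\mathcal S_{p_k}(A-X)\big]_{>2^k\mu},\qquad p_k=C_1L/(2^k\mu).
\]
\item Let $W_0$ be an orthonormal basis of the range of $X$. For $k=1,\dots,L$, compute $W_k=\mathcal S_p(A-X)\,W_{k-1}/\lambda$.
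\item Output a maximiser of $w^*(X+\mathcal S_p(A-X))w$ among the unit vectors in the span $\mathcal K$ of the columns of $W_0,\dots,W_L$.
\end{enumerate}

\subsection{Main theorem}
\begin{theorem}\label{thm}
Let $\lambda\le d/8$, $1/\lambda\le\varepsilon\le L^{-2}$ and $M\ge d^2/\lambda$. Define
\[
T_*=\frac{d^4}{\lambda^2\varepsilon M}+\frac{d^2}{\lambda\sqrt\varepsilon}.
\]
\begin{itemize}
\item[(a)] Every $M$-bit algorithm which solves $\mathrm{PCA}(\lambda,\varepsilon)$ uses at least $T_*/L^{18}$ observations.
\item[(b)] The algorithm of Section \ref{algo} solves $\mathrm{PCA}(\lambda,\varepsilon)$ with $O(L^2M)$ bits and $O(L^2T_*)$ observations.
\end{itemize}
\end{theorem}

Take $\lambda=d/8$ and ignore logarithms. With room for $R$ vectors, the optimal number of observations is then
\[
\frac d{R\,\varepsilon}+\frac d{\sqrt\varepsilon}.
\]
A single iterate needs $d/\varepsilon$ observations, whatever the learning rate. A scheme with $R$ parallel iterates, such as that of \cite{cgh}, can gain at most a factor $R$ on this number. A gain of $R$ is possible until $R=\varepsilon^{-1/2}$, after which more memory is useless.

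For general $\lambda$, the column sampling of \cite{sw} reads $d^2/(\lambda\varepsilon)$ entries. This is the value of $T_*$ for the smallest memory, and (b) improves on it by a factor up to $\varepsilon^{-1/2}$. The column lower bound of \cite{bmr} is not contradicted, as its instance concerns constant relative error. We do not treat $\varepsilon<1/\lambda$, where $d^2/(\lambda\varepsilon)$ exceeds the size of the matrix. Nor do we give an algorithm for $M<d^2/\lambda$.

Several ingredients are borrowed. The lower bound follows the scheme of the van Trees inequality \cite{gl}. The trace bound in Lemma \ref{blocks} is that of \cite{bho}, and the estimation of an inner product from a short message is studied in \cite{hlps}. Conditioning on a larger sample is familiar from learning theory \cite{sz}, and the transport argument in Lemma \ref{score} comes from \cite{ce}. The new steps are the dyadic decomposition of the score and the positive semidefinite noise to which it applies. In the upper bound, the use of a control variate goes back to \cite{bakh}. Step 1 adapts to matrices of full rank the thresholding schemes of \cite{jn,cly}, with the row norms of \cite{chen} and a leave-one-out argument as in \cite{dc}.

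\section{Proof of Theorem \ref{thm}}\label{proof}
\subsection{The hard instance}
Fix an algorithm as in (a). We have $d\le T_*\le2d^2$, and an algorithm may ignore observations. We can therefore assume that $\sqrt d\le T\le d^2/(4L)$. Put
\[
m=\min\{M,\max(4T,d^2/\lambda)\}.
\]
Both terms of the bound in (a) follow from
\begin{equation}\label{goal}
Tm\ge c\,L^{-17}\,d^4/(\lambda^2\varepsilon),
\end{equation}
which we now prove. Let
\[
n=4LT,\qquad n_\ell=2^\ell dL\lceil m/d\rceil,\qquad s_\ell=12\,n_\ell/d,
\]
and let $\ell_*\ge0$ be the least integer with $n_{\ell_*}\ge n$. Then $\ell_*<L$, and $L\le s_\ell\le24d$ for $\ell\le\ell_*$. Note that $m=M$ unless $\ell_*=0$.

We hide the eigenvector under one noise matrix for each time scale $n_\ell$. Label the indices by distinct strings of $L$ bits. The \emph{depth} of a pair $\{i,j\}$ is the position of the first bit in which the labels differ, and is $L$ if $i=j$. For an integer $s\in[L,24d]$, let $D=L^4s$. Draw independent standard Gaussian vectors $a_i,\zeta_{k,i}\in\mathbb R^D$, the latter for those $k$ such that bit $k$ of $i$ is $0$. Set $x_{k,i}=\zeta_{k,i}/L$ if this bit is $0$, and $x_{k,i}=a_i$ otherwise. The \emph{noise of order $s$} is the matrix
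\begin{equation}\label{noise}
H_{ij}=\frac1{8L^2D}\sum_{k\le\mathrm{depth}\{i,j\}}\langle x_{k,i},x_{k,j}\rangle .
\end{equation}
It is a sum of block diagonal Gram matrices, so $H\succeq0$. Call $a$ \emph{regular} if the Gram matrix of any $s$ or fewer of the $a_i/\sqrt D$ has its spectrum in $[1/2,2]$. By \eqref{gauss} below, this fails with probability at most $2d^se^{-cD}$.

On a graph of degree $s$, this noise behaves in some respects like independent Gaussian noise of variance about $1/s$. The next lemma, proved in the appendix, makes this precise. We write $H_\Omega\in\mathbb R^\Omega$ for the entries of $H$ on the edges of a graph $\Omega$.

\begin{lemma}\label{score}
Fix a regular $a$. For every graph $\Omega$ of maximal degree at most $s$, there is a random vector $b=b(\zeta)\in\mathbb R^\Omega$ with the following properties.
\begin{itemize}
\item[(i)] $\E[\phi(H_\Omega)\,b]=\E[\nabla\phi(H_\Omega)]$ for every smooth bounded $\phi$ with bounded gradient.
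\item[(ii)] $\E\Vert b\Vert_\infty^2\le CL^{14}s$.
\item[(iii)] Let $H'$ be an independent noise of order $2s$, with a fixed regular $a'$. Let $b'$ be its vector for a graph $\Omega'\supset\Omega$ of maximal degree at most $2s$, and put $R=b'_\Omega-b$. There is an event $G$ such that $\E[|R|^2 1_{G^c}]\le1$ and, almost surely,
\[
\E\big[e^{\langle\xi,R\rangle}1_G\,\big|\,(H+H')_\Omega\big]\le\exp\big(1+CL^{14}s|\xi|^2\big)\quad\text{for all }\xi\in\mathbb R^\Omega .
\]
\end{itemize}
\end{lemma}

Let $H_0,\dots,H_{\ell_*}$ be independent noises of orders $s_0,\dots,s_{\ell_*}$, and let $g\in\mathbb R^d$ be an independent standard Gaussian vector. With $\alpha=2\lambda/d$, $\delta=1000\sqrt\varepsilon$ and $\theta=\mathbf 1+\delta g$, define
\begin{equation}\label{inst}
A_{ii}=1,\qquad A_{ij}=\alpha\theta_i\theta_j+\sum_{\ell}(H_\ell)_{ij}\quad(i\ne j).
\end{equation}
Given a unit vector $w$, choose its sign so that $\langle w,\mathbf 1\rangle\ge0$, project it on $\mathbf 1^\perp$ and normalise. Call the result $F(w)$, with $F(w)=0$ if the projection vanishes. By Lemma \ref{reduction}, with probability $1-o(1)$ the matrix $A$ is an admissible input, and $\err(w)\le\varepsilon$ implies $\langle g,F(w)\rangle\ge0.9\sqrt d$.

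\subsection{Thinning the stream}
We generate the stream in two stages. First draw $n$ uniform positions. Then keep position $t$ if $\sigma_t=1$, where the $\sigma_t$ are independent Bernoulli variables of mean $1/L$. With probability $1-o(1)$ at least $T$ positions are kept, and the algorithm reads the first $T$ of them. We include the number of observations read in its state, so that there are at most $4^M$ states.

A \emph{block of level $\ell$} is a set $I=(kn_\ell,(k+1)n_\ell]\cap\{1,\dots,n\}$. Let $\Omega_I$ be the graph formed by its off-diagonal positions, kept or not. By Chernoff's bound, with probability $1-o(1)$ no unordered pair occurs more than $L$ times, and all the graphs of each level $\ell$ have maximal degree at most $s_\ell$.

Write $F=F(w)$ for the output $w$. Since $|g|/\sqrt d\to1$ in mean, we have
\[
\E\langle g,F\rangle\ge\big(\tfrac23\cdot0.9-\tfrac13-o(1)\big)\sqrt d .
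\]
We can therefore fix the seed, regular vectors $a$ for all levels, and positions with the two properties above, in such a way that
\begin{equation}\label{corr}
\E\langle g,F\rangle\ge\sqrt d/5 .
\end{equation}
From now on only $g$, $\sigma$ and the vectors $\zeta$ are random.

For a block $I$ and a pair $e$, define
\[
\omega^I_e=1-\prod_{t\in I:\ \{i_t,j_t\}=e}\frac{1-\sigma_t}{1-1/L}.
\]
For fixed $I$, these variables are independent and centred, and they lie in $[-3,1]$. They vanish off $\Omega_I$, and $\omega^I_e=1$ if $e$ is kept at some time in $I$. If $I$ has level $\ell$, let $b^I$ be the vector given by Lemma \ref{score} for $H_\ell$ and $\Omega_I$. For a symmetric matrix $h$, put
\[
\Xi_I(h)=\sum_{e\in\Omega_I}h_e\,\omega^I_e\,b^I_e .
\]
Write $\Xi(h)$ for the value at the unique block of level $\ell_*$.

Let $u\in\{\pm1\}^d$ be uniform and independent, and let $f=\langle u,F\rangle$. Off the diagonal, the derivative of $A$ when $g$ moves in the direction $u$ is $h=\alpha\delta(u\theta^*+\theta u^*)$. We claim that
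\begin{equation}\label{ibp}
\E\langle g,F\rangle=\E[\langle u,g\rangle f]=\E[f\,\Xi(h)].
\end{equation}
Indeed, given $u$ and $\sigma$, $f$ is a function of the kept entries only, and on these $\omega=1$. If $f$ were smooth with compact support, both of the last two expressions would equal $\E\langle h,\nabla f\rangle$, by Gaussian integration by parts and by Lemma \ref{score}(i). Both are integrals of $f$ against finite signed measures, so they agree for all bounded measurable $f$.

\subsection{What a small memory retains of the score}
The following proposition is the heart of the proof.

\begin{proposition}\label{key}
Fix $g$ and $h$. Every function $f$ of the final state satisfies
\[
\big(\E[f\,\Xi(h)]\big)^2\le CL^{17}\,\frac{Tm}d\,\Vert h\Vert_\infty^2\ \E f^2 .
\]
\end{proposition}

Apply it conditionally on $g$ and $u$, and then use the Cauchy--Schwarz inequality. We have $\E f^2\le1$ and $\E\Vert h\Vert_\infty^2\le C\alpha^2\delta^2$. Hence \eqref{corr} and \eqref{ibp} give $d\le CL^{17}\alpha^2\delta^2\,Tm/d$. This is \eqref{goal}, so part (a) follows from the proposition.

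Call a matrix $P$ \emph{small} if $0\preceq P\preceq4\,\mathrm{Id}$ and $\tr P\le12M$.

\begin{lemma}\label{blocks}
Fix $g$ and a family of disjoint blocks. Let $\mathcal G$ be generated by the vectors $\zeta$ and by the $\sigma_t$ outside these blocks. Let $R^I\in\mathbb R^{\Omega_I}$ be square integrable and $\mathcal G$-measurable. Then every function $f$ of the final state satisfies
\[
\Big(\E\Big[f\sum_I\langle\omega^I,R^I\rangle\Big]\Big)^2\le\E f^2\ \sum_I\E\max_z\,\langle R^I,P_{I,z}R^I\rangle ,
\]
where $z$ ranges over the states, and $P_{I,z}$ is a small matrix determined by $A_{\Omega_I}$.
\end{lemma}
\begin{proof}
Let $z_I$ and $z_I'$ be the states on entering and leaving $I$. Condition on $\mathcal G$ and on all these states; this determines $f$. Given $\mathcal G$, the condition is a product event in the vectors $(\sigma_t)_{t\in I}$: each of them must lead from $z_I$ to $z_I'$. The conditional mean $\beta_I$ of $\omega^I$ is thus a function of $z_I$, $z'_I$ and $A_{\Omega_I}$ only.

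Given $\mathcal G$ and the states up to $z_I$, the vector $\beta_I$ has mean zero. So the variables $\langle\beta_I,R^I\rangle$ are orthogonal. The inequality now follows from Cauchy--Schwarz, if $P_{I,z}$ is the mean of $\beta_I\beta_I^*$ over $(\sigma_t)_{t\in I}$ when the block is entered in state $z$.

By Jensen's inequality, $P_{I,z}\preceq\mathrm{Cov}(\omega^I)\preceq4\,\mathrm{Id}$. Hoeffding's lemma gives $\E e^{\langle\xi,\omega^I\rangle}\le e^{2|\xi|^2}$. If an exit state has probability $r$, it follows that $e^{\langle\xi,\beta_I\rangle}\le e^{2|\xi|^2}/r$. Taking $\xi=\beta_I/4$ yields $|\beta_I|^2\le8\ln(1/r)$. Averaging over the exit state, we get $\tr P_{I,z}\le8\ln4^M\le12M$. \qed
\end{proof}

\begin{proof}[of Proposition \ref{key}]
Assume that $\Vert h\Vert_\infty=1$. Let $J$ be a block of level $\ell+1$, with left half $I$ and right half $I'$, the latter possibly empty. Since $1-\omega^J=(1-\omega^I)\circ(1-\omega^{I'})$, we have
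\begin{align}
\Xi_J-\Xi_I-\Xi_{I'}={}&\langle\omega^I,h\circ(b^J-b^I)\rangle+\langle\omega^{I'},h\circ(b^J-b^{I'})\rangle\label{diff}\\
&-\langle\omega^{I'},h\circ\omega^I\circ b^J\rangle .\label{cross}
\end{align}
Thus $\Xi$ splits into $2\ell_*+1$ sums. The first runs over the $\Xi_I$ of level $0$. Each level $\ell<\ell_*$ then contributes the sum of its terms \eqref{diff} and the sum of its terms \eqref{cross}.

The first sum consists of at most $n$ orthogonal terms $h_e\omega_e^Ib_e^I$. By Lemma \ref{score}(ii), its second moment is at most $CL^{14}s_0n\le CL^{16}Tm/d$. This settles the case $\ell_*=0$, so assume that $m=M$.

For the terms \eqref{diff}, apply Lemma \ref{blocks} to all the blocks of level $\ell$. Condition on the noises other than $H_\ell$ and $H_{\ell+1}$. The matrices $\mathrm{diag}(h_{\Omega_I})P_{I,z}\,\mathrm{diag}(h_{\Omega_I})$ are then small and determined by $(H_\ell+H_{\ell+1})_{\Omega_I}$. Lemma \ref{score}(iii) and Lemma \ref{max} give
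\begin{equation}\label{perblock}
\E\max_z\langle R^I,P_{I,z}R^I\rangle\le CL^{14}s_\ell M .
\end{equation}

For the terms \eqref{cross}, apply Lemma \ref{blocks} to the right halves only. Given the vectors $\zeta$, the matrices $P_{I',z}$ are fixed, and $R^{I'}=h\circ\omega^I\circ b^J$ satisfies $\E e^{\langle\xi,R^{I'}\rangle}\le\exp(2\Vert b^J\Vert_\infty^2|\xi|^2)$. Lemma \ref{max} and Lemma \ref{score}(ii) give \eqref{perblock} again.

There are at most $2n/n_\ell$ nonempty blocks of level $\ell$, and $s_\ell/n_\ell=12/d$ does not depend on $\ell$. The total of \eqref{perblock} over a level is therefore at most $CL^{15}TM/d$. The triangle inequality over the $2\ell_*+1\le2L$ sums concludes the proof. \qed
\end{proof}

\subsection{The upper bound}\label{upper}
We show that the algorithm of Section \ref{algo} succeeds with probability $1-o(1)$. Let $K\ge1$ be the absolute constant of Lemma \ref{thresh}. Say that a symmetric matrix $X$ is \emph{$\nu$-accurate} if
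\[
\Vert A-X\Vert\le2\nu,\qquad\row{A-X}\le K\sqrt\nu,\qquad\Vert A-X\Vert_\infty\le K .
\]
The zero matrix is $\nu$-accurate for $\nu\ge d$. By Lemma \ref{thresh} and induction, step 1 ends with a $\mu$-accurate $X$ of rank at most $8d/\mu$. Put $\Delta=A-X$. As $\mu\le\lambda/8$, we have $\Vert\Delta\Vert\le\lambda/4$. For the batches of steps 2 and 3, Lemma \ref{bern} holds with $\beta\le\rho\lambda$, where $\rho=C\sqrt{\varepsilon/C_2}\le1/4$.

A telescoping sum gives $\Vert W_k-(\Delta/\lambda)^kW_0\Vert\le k2^{1-k}\rho$. A unit top eigenvector $v$ of $A$ satisfies $(\lambda_1-\Delta)v=Xv$, and so
\[
v=\sum_{k\ge0}(\lambda/\lambda_1)^k(\Delta/\lambda)^kW_0\,x,\qquad x=W_0^*Xv/\lambda_1,\quad|x|\le2 .
\]
Hence $v$ is within $8\rho+d^{-2}$ of $\mathcal K$. Since $A\succeq\lambda_1vv^*$, the normalised projection $v'$ of $v$ on $\mathcal K$ has $\err(v')\le(8\rho+d^{-2})^2$.

Write the matrix of step 3 as $A+N$. Let the columns of $U$ be orthonormal eigenvectors for all the eigenvalues of $A$ above $\lambda_1/2$. Then $\row U^2\le2/\lambda$, because $A_{ii}=1$. A unit vector $y$ is within $\sqrt{2\,\err(y)}$ of the range of $U$, so Lemma \ref{bern} gives
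\[
|y^*Ny|\le\Vert U^*NU\Vert+3\Vert N\Vert\sqrt{\err(y)}\le3\rho\lambda\big(\lambda^{-1/2}+\sqrt{\err(y)}\big).
\]
The output satisfies $w^*(A+N)w\ge v'^*(A+N)v'$. Therefore
\[
\err(w)\le\err(v')+3\rho\big(2\lambda^{-1/2}+\sqrt{\err(w)}+\sqrt{\err(v')}\big),
\]
which implies $\err(w)\le C(\rho^2+\rho\lambda^{-1/2}+d^{-4})$. As $\lambda^{-1/2}\le\sqrt\varepsilon$, this is at most $\varepsilon$ when $C_2$ is large. Together with the count of the next section, this proves (b). \qed

\section{Implementation}\label{imp}
\subsection{Observations and storage}
On average, step 1 uses $O(Ld^2/\mu)$ observations, and steps 2 and 3 use $(L+1)pd^2$. Both numbers are $O(L^2T_*)$. We abort if a batch exceeds twice its mean size, which has probability $o(1)$.

Each batch of step 1 is stored until it has been used, which takes $O(Ld^2/\mu)=O(LM)$ numbers. The matrix $X$ is kept in factored form. The batches of steps 2 and 3 are never stored. Each of their observations updates two rows of a product $\mathcal S_p(A-X)W$, where $W$ is $W_{k-1}$ or an orthonormal basis of $\mathcal K$. These matrices have $O(Ld/\mu)$ columns in total, so they also take $O(LM)$ numbers.

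\subsection{Precision}
On the event of success, all stored numbers are bounded by a power of $d$. We round them to multiples of $d^{-C}$, for a large $C$. This adds a matrix of norm at most $d^{-10}$ to each $\mathcal S_p(A-X)$, $X$ and $W$. The spectral arguments of Section \ref{upper} and Lemma \ref{thresh} are applied to the rounded matrices. They use only norm bounds, which survive such perturbations. Hence $O(L)$ bits per number suffice.

\appendix
\section{Technical lemm\ae}\label{app}
We use the following standard facts.
\begin{itemize}
\item Let $\Gamma$ be a standard Gaussian $s\times D$ matrix with $s\le D$. By \cite{ds}, all its singular values lie in
\begin{equation}\label{gauss}
[\sqrt D-\sqrt s-t,\ \sqrt D+\sqrt s+t]\quad\text{with probability at least }1-2e^{-t^2/2}.
\end{equation}
\item Identify $\mathbb R^\Omega$ with the symmetric matrices supported on $\Omega$. If $\Omega$ has maximal degree at most $s$ and $\gamma\in\mathbb R^\Omega$ is standard Gaussian, then $\mathbb P(\Vert\gamma\Vert>t\sqrt s)\le2de^{-t^2/2}$ \cite{tropp}.
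\item Decreasing the covariance of a centred Gaussian vector increases the probability of every symmetric convex set \cite{anderson}.
\item Let $(u,\tilde u)$ be the optimal quadratic coupling of two densities with finite entropies and second moments. The differential entropy of $(1-t)u+t\tilde u$ is concave in $t\in[0,1]$ \cite{mccann}.
\end{itemize}

\begin{proof}[of Lemma \ref{score}]
Call a quantity negligible if it is $O(d^{-k})$ for every $k$.

\smallskip\noindent\emph{Definition of $b$.}
Let $\tau=1/(8L^3\sqrt D)$. Let $e=\{i,j\}\in\Omega$ have depth $k$, and let $i$ be the endpoint whose bit $k$ is $0$. By \eqref{noise}, $H_e$ is a constant plus $\tau Y_e$, where
\[
Y=\Lambda\zeta+Q(\zeta),\quad(\Lambda\zeta)_e=\frac{\langle\zeta_{k,i},a_j\rangle}{\sqrt D},\quad Q(\zeta)_e=\frac1{L\sqrt D}\sum_{l}\langle\zeta_{l,i},\zeta_{l,j}\rangle .
\]
The sum runs over the $l<k$ for which the common bit $l$ is $0$. Write $\zeta_k=(\zeta_{k,i})_i$. On edges of depth $k$, the linear part involves only $\zeta_k$, and the quadratic part only $\zeta_1,\dots,\zeta_{k-1}$. Regularity of $a$ gives $\frac12\mathrm{Id}\preceq\Lambda\Lambda^*\preceq2\,\mathrm{Id}$.

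The matrix $\Sigma=(\Lambda+\mathrm dQ_\zeta)\Lambda^*$ is block lower triangular with respect to the depth, and its block diagonal part is the constant matrix $\Lambda\Lambda^*$. So it is always invertible. Define
\[
B=(\Sigma^*)^{-1}\Lambda,\qquad q=B\zeta=\sum_kB_k\zeta_k,\qquad b=q/\tau .
\]
The block of columns $B_k$ is a polynomial in $\zeta_1,\dots,\zeta_{k-1}$ only. Hence, for fixed $\xi\in\mathbb R^\Omega$, the vector field $B^*\xi$ has zero divergence. The derivative of $Y$ along it is $\xi$. Gaussian integration by parts now gives (i).

\smallskip\noindent\emph{A good event.}
Let $r\sqrt D$ be the maximum, over $l$ and $i$, of the operator norm of the matrix whose rows are the $\zeta_{l,j}$ with $j$ adjacent to $i$. Cauchy--Schwarz gives $\Vert\mathrm dQ_\zeta\Vert\le r\sqrt{2/L}$. By triangularity,
\[
\Vert\Sigma^{-1}\Vert\le2\sum_{k<L}(4r/\sqrt L)^k .
\]
By \eqref{gauss} and $D\ge L^5$, every fixed moment of $|q|$ is thus at most a power of $d$. Moreover $r\le2$ except with negligible probability, and then $\Vert\Sigma^{-1}\Vert\le4$ and $\Vert B\Vert\le6$.

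Given $\zeta_1,\dots,\zeta_{k-1}$ with $\Vert B_k\Vert\le6$, the vector $B_k\zeta_k$ is centred Gaussian with covariance at most $36\,\mathrm{Id}$. By the facts recalled above, the event
\[
G_0=\big\{r\le2,\ \ |\zeta|\le d^2,\ \ \Vert q\Vert_\infty\le6L^2,\ \ \Vert q\Vert\le6L^2\sqrt s\big\}
\]
fails with negligible probability. Here $\Vert q\Vert$ is the operator norm of the symmetric matrix $q$. This proves (ii).

For fixed $q$, the Hessian of $\langle q,Q(\cdot)\rangle$ is a direct sum of principal submatrices of $q/(L\sqrt D)$. On $G_0$ its norm is at most $6/L$. Thus, for every $\eta$,
\begin{equation}\label{hess}
|\mathrm dQ_\eta^*\,q|\le6|\eta|/L,\qquad|\langle q,Q(\eta)\rangle|\le3|\eta|^2/L .
\end{equation}
Let $\zeta$ and $\tilde\zeta=\zeta+\eta$ both lie in $G_0$. Subtracting the equations $\Sigma^*q=\Lambda\zeta$ at these two points gives $\tilde\Sigma^*(\tilde q-q)=\Lambda(\eta-\mathrm dQ_\eta^*q)$. Therefore
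\begin{equation}\label{lip}
|\tilde q-q|\le C|\tilde\zeta-\zeta| .
\end{equation}

\smallskip\noindent\emph{The conditional law.}
Use primes for the objects attached to $H'$ and $\Omega'$, so that $\tau'=\tau/\sqrt2$. Put
\[
x=(\zeta,\zeta'),\qquad y=Y+Y'_\Omega/\sqrt2,\qquad S=\tau R=\sqrt2\,q'_\Omega-q,\qquad G_1=G_0\cap G_0' .
\]
Conditioning on $(H+H')_\Omega$ amounts to conditioning on $y$. Applying (i) to each noise with a test function of $y$, we find $\E[S\mid y]=0$.

Let $u$ consist of $\zeta'$ and of the projection of $\zeta$ on $\ker\Lambda$. One recovers $x$ from $(y,u)$ depth by depth, solving at each depth a linear system with a constant matrix. So $x\mapsto(y,u)$ is a bijection with a polynomial inverse and a constant Jacobian determinant. Given $y$, the law $\pi$ of $u$ has density proportional to $e^{-\Phi}$, where $\Phi(u)=|x(y,u)|^2/2\ge|u|^2/2$.

The polynomial $\Phi$ need not be convex, but it lies above its tangent plane at every good point. To see this, let $\mathrm dy$ be the differential of $y$ at $x$. Since $\Sigma^*q=\Lambda\zeta$, the $\zeta$-component of $x-\mathrm dy^*q$ lies in $\ker\Lambda$. Since $\mathrm dy$ vanishes along the fibre, it follows that $\nabla\Phi(u)=x-\mathrm dy^*q$. Let $\tilde x=x+\eta$ be any other point of the fibre, with coordinate $\tilde u$. Then $\mathrm dy\,\eta=-\mathcal Q(\eta)$, where $\mathcal Q$ is the quadratic part of $y$. Hence
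\begin{equation}\label{breg}
\Phi(\tilde u)-\Phi(u)-\langle\nabla\Phi(u),\tilde u-u\rangle=\tfrac12|\eta|^2-\langle q,\mathcal Q(\eta)\rangle .
\end{equation}
The bound \eqref{hess} also holds for $\mathcal Q$, for the same reason. So \eqref{breg} is at least $|\eta|^2/4$ when $x\in G_1$.

\smallskip\noindent\emph{Transport.}
Fix $y$ with $\pi(G_1)>0$, and let $\tilde\pi$ be the probability measure proportional to $e^{\langle\xi,S\rangle}1_{G_1}\pi$. Couple $u\sim\pi$ and $\tilde u\sim\tilde\pi$ optimally, and let $u_t=(1-t)u+t\tilde u$. Write $\mathsf h$ for the differential entropy. By concavity, and because the relative entropy of $u_t$ with respect to $\pi$ is nonnegative,
\[
t\,\big(\mathsf h(\tilde u)-\mathsf h(u)\big)\le\mathsf h(u_t)-\mathsf h(u)\le\E\Phi(u_t)-\E\Phi(u).
\]
Divide by $t$ and let $t\to0$; the right side is a polynomial in $t$. We find that $\mathrm{KL}(\tilde\pi\Vert\pi)$ is at least the expectation of \eqref{breg}.

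We always have $\tilde x\in G_1$. If also $x\in G_1$, then \eqref{lip} shows that \eqref{breg} is at least $c|S(\tilde x)-S(x)|^2$. If $x\notin G_1$, the same bound holds after subtracting $Z=d^C(1+|x|+|q|+|q'|)^3$. Put $\psi(y)=\E[Z1_{G_1^c}\mid y]$. As $\E_\pi S=0$, we obtain
\[
\mathrm{KL}(\tilde\pi\Vert\pi)\ge c\,|\E_{\tilde\pi}S|^2-\psi(y).
\]
Consequently,
\[
\ln\E_\pi\big[e^{\langle\xi,S\rangle}1_{G_1}\big]=\langle\xi,\E_{\tilde\pi}S\rangle-\mathrm{KL}(\tilde\pi\Vert\pi)\le C|\xi|^2+\psi(y).
\]
By Cauchy--Schwarz, $\E\psi(y)$ is negligible. The event $G=G_1\cap\{\psi(y)\le1\}$ therefore fails with negligible probability, and $\E[|R|^21_{G^c}]$ is negligible too. Since $R=S/\tau$ and $\tau^{-2}=64L^{10}s$, this proves (iii). \qed
\end{proof}

\begin{lemma}\label{max}
Suppose that $\E[e^{\langle\xi,R\rangle}1_G]\le e^{1+\kappa|\xi|^2}$ for all $\xi$. For any family of at most $4^M$ fixed small matrices, $\E[1_G\max_z\langle R,P_zR\rangle]\le C\kappa M$.
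\end{lemma}
\begin{proof}
Take $\xi=P_z^{1/2}\gamma/(4\sqrt\kappa)$ and average over a standard Gaussian $\gamma$. This gives
\[
\E\big[e^{\langle R,P_zR\rangle/(32\kappa)}1_G\big]\le e\,\det(\mathrm{Id}-P_z/8)^{-1/2}\le e^{1+2M}.
\]
Sum over $z$ and apply Jensen's inequality. \qed
\end{proof}

We next check the instance \eqref{inst}. Here the vectors $a$ are random.

\begin{lemma}\label{reduction}
With probability $1-o(1)$, $A$ is a correlation matrix with $\lambda_1\ge\lambda$, and every unit vector with $\err(w)\le\varepsilon$ satisfies $\langle g,F(w)\rangle\ge0.9\sqrt d$.
\end{lemma}
\begin{proof}
All the statements below hold with probability $1-o(1)$. We have $\Vert\theta-\mathbf 1\Vert_\infty=o(1)$, so $\alpha\theta_i^2\le1/2$ and $\lambda\le\alpha|\theta|^2\le3\lambda$. Let $D_\ell=L^4s_\ell$, and note that $d/D_0\le\lambda/L^5$. By \eqref{gauss}, $(H_\ell)_{ii}\le1/(4L)$ and $\Vert H_\ell\Vert\le(1+d/D_\ell)/L$.

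It follows that $E=A-\alpha\theta\theta^*$ is the sum of the $H_\ell$ and of a diagonal matrix with entries in $[0,1]$. Thus $E\succeq0$ and $\Vert E\Vert\le2+\lambda/L^5\le\lambda/2$. So $A$ is a correlation matrix with $\lambda\le\lambda_1\le4\lambda$.

Let $v=\theta/|\theta|$. The off-diagonal entries of $E$ are independent of $v$ and have variance at most $1/D_0$. Those in the same row are orthogonal, as one sees by changing the sign of all the vectors attached to one index. Markov's inequality then gives $|Ev|\le\sqrt\lambda\le\lambda\sqrt\varepsilon$.

Let $\err(w)\le\varepsilon$, and let $t$ be the sine of the angle between $w$ and $v$. Then
\[
4\lambda\varepsilon\ge v^*Av-w^*Aw\ge\lambda t^2-2t|Ev|-t^2\Vert E\Vert ,
\]
whence $t\le6\sqrt\varepsilon$. With the sign chosen in the definition of $F$, we get $|w-v|\le9\sqrt\varepsilon$. The projection of $w/\delta$ on $\mathbf 1^\perp$ is therefore within $0.01$ of $g/\sqrt d$, and the claim follows. \qed
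\end{proof}

The last two lemm\ae\ concern the algorithm.

\begin{lemma}\label{bern}
Let $\Delta$ be symmetric, $N=\mathcal S_p(\Delta)-\Delta$ and
\[
\beta=C\big(\row\Delta\sqrt{L/p}+\Vert\Delta\Vert_\infty L/p\big).
\]
Fix an index $i$, a matrix $W$ with at most $d$ columns, and a matrix $U$ with orthonormal columns. Each of the following holds with probability at least $1-d^{-10}$:
\[
\Vert N\Vert\le\beta,\qquad|e_i^*NW|\le\beta\row W,\qquad\Vert U^*NU\Vert\le\beta\row U .
\]
\end{lemma}
\begin{proof}
The numbers of occurrences of the positions are independent Poisson variables of mean $p$. Consider a sum of independent centred matrices with at most $d$ rows and columns, with summands of norm at most $r$ and matrix variance $\varsigma^2$. The matrix Bernstein inequality \cite{tropp} bounds its norm by $C(\varsigma\sqrt L+rL)$ with probability at least $1-d^{-10}$. It extends to Poisson weights by binomial approximation.

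For $N$, we have $\varsigma^2\le\row\Delta^2/p$ and $r\le\Vert\Delta\Vert_\infty/p$. For the other two sums, these bounds on $\varsigma$ and $r$ are multiplied by $\row W$ and $\row U$ respectively. In the last case we use $(xy^*+yx^*)^2\preceq2|y|^2xx^*+2|x|^2yy^*$ and $U^*U=\mathrm{Id}$. \qed
\end{proof}

\begin{lemma}\label{thresh}
There are absolute constants $K,C_1$ with the following property. Let $\nu\le d$, let $X$ be $2\nu$-accurate, and let $Y=X+\mathcal S_{C_1L/\nu}(A-X)$. With probability at least $1-d^{-8}$, the matrix $[Y]_{>\nu}$ is $\nu$-accurate and has rank at most $8d/\nu$.
\end{lemma}
\begin{proof}
Write $Y=A+N$. Given $K$, choose $C_1$ so that $\beta\le\nu/16$ in Lemma \ref{bern}. No constant below depends on $K$.

Let $A_1=[A]_{>\nu/8}$ and $A_2=A-A_1$, and let $U$ be an orthonormal basis of the range of $A_1$. Since $A_{ii}=1$, $U$ has at most $8d/\nu$ columns, and
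\[
\row U\le u:=\sqrt{8/\nu},\qquad\row{A_2}^2\le\nu/8,\qquad\Vert A_2\Vert_\infty\le1 .
\]
Put $Z=2(A_2+N)/\nu$, so that $Y=A_1+\nu Z/2$ and $\Vert Z\Vert\le1/2$. Weyl's inequality gives the bound on the rank.

We first show that $\row{Z^kU}\le6u$ for all $k$. For $k>L$ this follows from $2^{-k}\le u$. Let $Z_i$ be $Z$ with row and column $i$ set to zero, and let $z_i$ be column $i$ of $Z$ with entry $i$ set to zero. Define $\gamma=\max|z_i^*Z_i^kU|$, over all $i$ and $0\le k\le L$. We have $Z-Z_i=e_iz_i^*+Ze_ie_i^*$ and $e_i^*Z_i=0$. Hence, for $k\le L$,
\[
\Vert(Z^k-Z_i^k)U\Vert=\Big\Vert\sum_{l<k}Z^{k-1-l}(Z-Z_i)Z_i^lU\Big\Vert\le2\gamma+u .
\]
Looking at row $i$ gives $\row{Z^kU}\le2\gamma+u$, and then $\row{Z_i^kU}\le4\gamma+2u$. Now $Z_i$ is independent of row $i$ of $N$. Lemma \ref{bern} and a union bound therefore give $\gamma\le u+(4\gamma+2u)/8$. So $\gamma\le5u/2$, which proves the claim.

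Write $[Y]_{>\nu}=V\Theta V^*$, with $V$ orthonormal and $\Theta$ diagonal. Then $V=A_1V\Theta^{-1}+ZV(\nu\Theta^{-1}/2)$. The first term is of the form $U\Gamma$, with $\Vert\Gamma\Vert\le5/4$. Iterating, we get $V=\sum_kZ^kU\Gamma(\nu\Theta^{-1}/2)^k$. Hence $\row V$ and $\row{ZV}$ are at most $15u$.

Let $\Pi=\mathrm{Id}-VV^*$. Since $Y\succeq-\nu\,\mathrm{Id}$, we have $\Vert Y\Pi\Vert\le\nu$, and so $\Vert A_1\Pi\Vert\le5\nu/4$. Now
\[
E:=[Y]_{>\nu}-A_1=\tfrac\nu2(ZV)V^*-UU^*(\Pi A_1)^* .
\]
This gives $\Vert E\Vert\le3\nu/2$ and $\row E\le C\sqrt\nu$. As $\Pi A_1=VV^*E-E$, we deduce that $\row{\Pi A_1}\le C\sqrt\nu$. The same formula then gives $\Vert E\Vert_\infty\le C$. Finally $A-[Y]_{>\nu}=A_2-E$, so the lemma holds for a large enough $K$. \qed
\end{proof}

\end{document}
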